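# Star Replacement and Monotonicity in Constrained Credit Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramseyer, Goel and Mazières proposed replacing a well-connected part of a credit network with a multi-party contract, modeled as a constrained star. They conjectured that replacing a set of edge expansion $h$ in an unconstrained network leaves every pair of agents at least a $1-2/h$ fraction of its liquidity.

We work in their model of unit payments at symmetric rates. We prove the conjecture for every pair whose liquidity $L$ is at least $1-2/h$, and for every pair with a member in the replaced set. For all other pairs we prove it up to a further factor $1-\frac12(1-L)^2$, whatever the size of the set. We do not remove this factor, and we show that doing so is equivalent to the open negative correlation conjecture for random forests.

We also study arbitrary networks with balanced node constraints. We prove a sharp liquidity guarantee between unconstrained members of a star, which no such surrounding network can break. In contrast, balanced constraints on third parties can reduce the liquidity of two unconstrained agents from $1-\varepsilon$ to $\varepsilon$.

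**Keywords:** Credit Networks, Liquidity, Random Forests

## 1 Introduction

A payment channel ties up money. Two agents lock funds in escrow and pay each other by revising their shares. Other agents route payments through the channel until one share runs out. A *credit network* models a system of such channels, and the *liquidity* of a pair of agents is the long-run fraction of their payments that succeed [4].

Without further constraints, liquidity is the probability that two vertices are connected in a random forest [6, 9]. Goel, Khanna, Raghvendra and Zhang [6] used this to show that a set of edge expansion $h$ has average liquidity at least $1-2/h$. Ramseyer, Goel and Mazières [13] then introduced limits on each agent's total balance. Sufficiently tight limits turn an expander into a star whose center holds a fixed balance, and every pair in that star has liquidity at least $1-2/\lfloor h\rfloor$. This suggests that a community should give up its internal channels and share one contract.

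A community, however, is attached to the rest of the network, and stars interact badly with other channels. An example in [13] shows that adding an edge to a star can lower liquidity. Its authors made two conjectures about the extent of the damage. First, the guarantee for members of a star should survive additions to the network. Second, replacing a set of expansion $h$ with a star should cost *any* pair at most a factor $1-2/h$. Their claimed escrow savings depend on the second statement, which we call the *star replacement conjecture*. They also asked for an analysis of constrained networks by forests.

We give such an analysis and obtain four results.

1. **Star replacement.** The conjecture holds for every pair with liquidity $L\ge 1-2/h$, and for every pair that meets the replaced set. For the remaining pairs it holds up to a factor $1-\frac12(1-L)^2$. We also bound the loss from replacing several overlapping sets.
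2. **The remaining factor.** The full conjecture is equivalent to negative correlation of edges in uniform random forests [8], which is open.
3. **Members of a star.** The first conjecture holds for stars with equal capacities in any network with balanced limits, provided the two members have no limits of their own. We find the sharp bound for arbitrary capacities.
4. **Third parties.** Balanced limits on other agents can take the liquidity of a pair from nearly one to nearly zero.

The main external input is a recent stability theorem of Purbhoo [12], who used it to prove negative correlation for adjacent edges. For general pairs of edges, approximate results show that merging two vertices multiplies a failure probability by at most $2$ [2], or $4/3$ [10]. Applied to a whole set, these bounds lose a factor exponential in its size. Our bound does not depend on the size.

Goel and Ramseyer [7] related small payments in unconstrained networks to effective resistance. The proof of our fourth result shows that this relation fails by an unbounded factor under balanced limits. Pickhardt [11] studied how multi-party channels enlarge the set of feasible balances. A larger set need not give higher liquidity, as the example in [13] shows.

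## 2 The Credit Network Model

Let $G=(V,E)$ be a graph with integer capacities $c_e$. Parallel edges are allowed, and loops play no role in payments. Write $d_v$ for the weighted degree of $v$, and put $\beta_{uv}=\mathbf 1_v-\mathbf 1_u$. Orient each edge $e=ab$ arbitrarily and put $\beta_e=\beta_{ab}$.

A *configuration* assigns each edge a value $f_e\in\{-c_e/2,\,-c_e/2+1,\dots,c_e/2\}$. Its *balance vector* is $x=\sum_e f_e\beta_e$, which is the score vector of [13] minus $d/2$. By max-flow min-cut, the set $Z(G)$ of balance vectors is described by

$$x_v\in d_v/2+\mathbb Z,\qquad x(V)=0,\qquad x(T)\le c(\partial T)/2\quad\text{for all }T\subseteq V.\tag{1}$$

Here $x(T)=\sum_{v\in T}x_v$, and $c(\partial T)$ is the capacity of the edges leaving $T$.

**Definition 2.1 (Balanced Network).** A *balanced network* $H$ is a graph $G$ with a limit $|x_v|\le \ell_v/2$ at each vertex, where $\ell_v$ is $\infty$ or a nonnegative integer of the same parity as $d_v$. A vertex is *free* if $\ell_v=\infty$, a *hub* if $\ell_v\le1$, and a *router* if $\ell_v=0$. The *states* of $H$ are the vectors of $Z(G)$ that obey the limits, and $N(H)$ is their number.

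A network is *unconstrained* if every vertex is free. A payment from $u$ to $v$ succeeds at a state $x$ if $x+\beta_{uv}$ is also a state. We assume throughout that all pairs attempt unit payments at positive symmetric rates. The stationary distribution is then uniform on the states [4, 13].

**Definition 2.2 (Liquidity).** $L_H(u,v)$ is the fraction of states at which a payment from $u$ to $v$ succeeds. We set $L_H(u,u)=1$.

**Definition 2.3 (Replacement).** To *replace $S$ with an $r$-star*, delete the edges inside $S$, add a new hub, and join it to each vertex of $S$ by an edge of capacity at least $r$.

When the total capacity of a star is odd, [13] fixes the balance of its center at $-1/2$, whereas our hub may hold $\pm1/2$. Making that change at a single hub does not affect liquidity between free agents. Indeed, $x\mapsto -x$ exchanges the two halves of the state space and reverses payments, and within either half a payment and its reverse succeed at equally many states.

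The *expansion* $h$ of a set $S$ is the minimum of $c(\partial T)/|T|$ over $0<|T|\le|S|/2$, computed in the subgraph induced by $S$. We take the star capacities from the expander corollary of [13].

**Star replacement conjecture [13, Section 4.4].** Let $G$ be unconstrained, let $S$ have expansion $h$, and let $H$ be obtained by replacing $S$ with a star whose edges have capacity $\lfloor h\rfloor$. Then $L_H(u,v)\ge(1-2/h)L_G(u,v)$ for all $u,v\in V$.

The statement is trivial for $h\le2$. All our lower bounds also hold if the star has larger capacities.

## 3 Constrained Credit Networks

### 3.1 Forests

For a set $W$ of free vertices, $H/W$ is the network in which $W$ is merged into one free vertex. We abbreviate $H/\{u,v\}$ to $H/uv$. For a set $F$ of edges, $H/F$ merges the ends of each edge of $F$, and $c^F=\prod_{e\in F}c_e$.

**Theorem 3.1.** *Let $H$ be balanced, and let $u\ne v$ be free. Let $E_0$ be a set of edges whose ends are free, and let $A=H\setminus E_0$. Then*

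$$1-L_H(u,v)=\frac{N(H/uv)}{N(H)},\qquad N(H)=\sum_{\text{forests }F\subseteq E_0}c^F N(A/F).$$

*If $F$ is drawn with probability proportional to $c^FN(A/F)$, then*

$$L_H(u,v)=\mathbb E\,L_{A/F}(u,v).$$

*Proof.* Adding the coordinates of $u$ and $v$ maps the states of $H$ onto those of $H/uv$. By (1), each fiber is an unbroken run of points in direction $\beta_{uv}$. The payment fails at exactly one point of each run, which gives the first identity.

An edge $e$ with distinct free ends lengthens each run in its direction by $c_e$. Hence $N(H)=N(H\setminus e)+c_eN(H/e)$, and induction gives the second identity. Applying it to $H/uv$ gives

$$N(H/uv)=\sum_F c^FN(A/F)\bigl(1-L_{A/F}(u,v)\bigr),$$

where forests that join $u$ to $v$ contribute zero. The last claim follows. ∎

When $H$ is unconstrained and $E_0=E$, this recovers the forest description of liquidity in [6, 9].

### 3.2 Balanced Limits

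Edges at constrained vertices need a different tool. Call an oriented edge $e$ *blocked* at a state $x$ if every configuration with balance vector $x$ has $f_e=c_e/2$. An isolated channel is blocked with probability $1/(c_e+1)$. No balanced environment makes this worse.

**Lemma 3.2.** *In a balanced network, an edge $e$ with either orientation is blocked at no more than a $1/(c_e+1)$ fraction of the states.*

*Proof.* See Appendix A. ∎

## 4 Liquidity Analysis

### 4.1 Paths and Stars

**Theorem 4.1.** *Let $P$ be a simple path from $u$ to $v$ in a balanced network $H$. Then*

$$1-L_H(u,v)\le\frac1{\ell_u+1}+\frac1{\ell_v+1}+\sum_{e\in P}\frac1{c_e+1}.$$

*If $u$ and $v$ are free and $P$ alternates between free vertices and hubs, then*

$$L_H(u,v)\ge\prod_{e\in P}\frac{c_e}{c_e+1}.$$

*Proof.* See Appendix A. ∎

In particular, two free members of an $r$-star have liquidity at least

$$\lambda(r):=\left(\frac r{r+1}\right)^2\ge1-\frac2{r+1},$$

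whatever channels, stars and balanced limits are present elsewhere. For equal capacities, this proves the first conjecture of [13] in balanced networks.

The product bound is sharp. In a star with capacities $c_1$, $c_2$ and $c_1+c_2$, the first two balances are independent and uniform, so equality holds. Taking $c_1=1$ and $c_2\ge7$ also shows that the failure bound $4/(c_1+c_2)$ stated in [13] does not hold for all unequal capacities.

### 4.2 Merging Agents

A contract with unlimited funds would merge its members into one agent. It is not known whether even this can harm outsiders. We show that any harm is small. Write $\kappa_G=L_G(u,v)/(1-L_G(u,v))$ for the odds that a payment succeeds, with $\kappa_G=\infty$ if $u$ and $v$ have been merged.

**Theorem 4.2.** *Let $G$ be unconstrained and let $u\ne v$. For every nonempty $W\subseteq V$,*

$$\kappa_{G/W}\ge\kappa_G-\frac{\kappa_G}{2+4\kappa_G}.$$

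*If $W$ contains $u$ or $v$, then $\kappa_{G/W}\ge\kappa_G$.*

*Proof.* See Appendix B. The second statement is a direct consequence of [12]. ∎

Thus the odds fall by at most $1/4$, and by at most half their value, however large $W$ is.

### 4.3 Star Replacement

**Theorem 4.3.** *Let $G$ be unconstrained, let $u\ne v$, and write $L=L_G(u,v)$ and $\phi=1-L$.*

1. *If $H$ is obtained by replacing a set $S$ with an $r$-star, where $r\ge1$, then*
$$L_H(u,v)\ge\lambda(r)\left(1-\frac{(1-L)^2}{2+L+L^2}\right)L.$$
2. *If moreover $u\in S$ or $v\in S$, then $L_H(u,v)\ge\lambda(r)L$.*
3. *Let $H$ be obtained by replacing possibly overlapping sets $S_1,\dots,S_k\subseteq V$ with stars, the $j$th being an $r_j$-star with $r_j\ge1$. If $k\phi<4$, then*
$$L_H(u,v)\ge\left(1-\frac{\phi}{1-k\phi/4}\right)\prod_{j=1}^k\lambda(r_j).$$

*Proof.* See Appendix C. ∎

The difficulty is that stars reweight the random forest of Theorem 3.1, and we have little control over the weights. The proof conditions on the edges of the forest that form cycles through the stars. The weights are then constant, and the other edges form an ordinary random forest in a graph with at most $k$ merged sets.

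**Corollary 4.4.** *In the setting of the star replacement conjecture, write $L=L_G(u,v)$. Every pair satisfies*

$$L_H(u,v)\ge\left(1-\frac2h\right)\left(1-\frac{(1-L)^2}2\right)L.$$

*If $L\ge1-2/h$, or if $u$ or $v$ lies in $S$, then $L_H(u,v)\ge(1-2/h)L$.*

*Proof.* Assume $h>2$ and $u\ne v$. Since $\lfloor h\rfloor+1>h$, we have $\lambda(\lfloor h\rfloor)\ge(1-1/h)^2\ge1-2/h$. This gives the first claim and the case where $u$ or $v$ lies in $S$. If $L\ge1-2/h$, then

$$\frac{(1-L)^2}{2+L+L^2}\le\left(\frac{1-L}{1+L}\right)^2\le\frac1{(h-1)^2}.$$

Finally, $(1-1/h)^2\bigl(1-1/(h-1)^2\bigr)=1-2/h$. ∎

### 4.4 Monotonicity

The *negative correlation conjecture* [8] states that any two edges of a multigraph are negatively correlated in its uniform random forest. It is exactly what the remaining cases require.

**Theorem 4.5.** *The following are equivalent.*

1. *The star replacement conjecture.*
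2. *The negative correlation conjecture.*
3. *Replacing any sets $S_1,\dots,S_k$ of an unconstrained network $G$ with $r_j$-stars gives $L_H(u,v)\ge L_G(u,v)\prod_j\lambda(r_j)$ for all $u,v\in V$.*

*Proof.* See Appendix C. ∎

One might hope that balanced limits are harmless to the agents who do not adopt them. A router, for instance, starts with half of each of its channels and never spends any of it. The hope fails as badly as possible.

**Theorem 4.6.** *For every $\varepsilon>0$ there are an unconstrained network $G$, agents $u$ and $v$, and a balanced network $H$ obtained from $G$ by making some other agents routers, such that*

$$L_G(u,v)\ge1-\varepsilon\qquad\text{and}\qquad L_H(u,v)\le\varepsilon.$$

*Proof.* See Appendix D. ∎

## 5 Cryptocurrency Applications and Future Work

Corollary 4.4 gives an unconditional guarantee when one community in an unconstrained network moves to a shared contract. For a pair with liquidity $0.99$, Theorem 4.3 loses a relative amount below $3\cdot10^{-5}$ beyond the factor $\lambda(r)$. Theorem 4.1 lets the members certify their own liquidity from their contract alone, provided that they are free and all limits elsewhere are balanced.

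Theorem 4.6 calls for care with estimates based on effective resistance. They assume that every agent transacts, and they can be arbitrarily optimistic when some agents only forward payments. Our examples are very large, and we have not determined how the worst case grows with the number of agents.

Our bound for several contracts charges for each of them. It would be useful to charge only for those that a typical payment uses. We also leave asymmetric payment rates open.

## 6 Conclusion

Constrained credit networks can still be studied through random forests. Replacing one set in an unconstrained network with a star costs at most the conjectured factor, up to a correction quadratic in the failure probability. Removing the correction is equivalent to negative correlation for forests. Under arbitrary balanced limits, guarantees along paths and within stars survive, but the liquidity of the unconstrained network can be lost almost entirely.

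# Appendix

## A Proofs of Lemma 3.2 and Theorem 4.1

We first record a lattice substitute for Anderson's inequality [1].

**Lemma A.1.** *Let $C\subseteq\mathbb R^V$ be a product of intervals, and let $a\ne b$. The sequence $M(s)=|(Z(G)+s\beta_{ab})\cap C|$, for $s\in\mathbb Z$, is log-concave without internal zeros. In particular, if $C=-C$, then $M(1)\le M(0)$.*

*Proof.* An M-convex set is the set of integer points in the base polytope of an integer submodular function. We use the following result of Brändén and Huh: the convolution of the indicator functions of two finite M-convex sets is log-concave without internal zeros along every line in a direction $\beta_{ab}$. This combines [2, Theorem 3.10, Corollary 3.8 and Proposition 4.4]; see also [3, Section 4].

On any finite range of $s$ we may assume $C$ is bounded. Let $C'$ consist of the points of $C$ that satisfy the first two conditions of (1). If $C'$ is empty there is nothing to prove. Otherwise $C'$ and $Z(G)=-Z(G)$ are translates of M-convex sets, and $M(s)$ is the convolution of their indicators at $s\beta_{ab}$. If $C=-C$, then $M$ is even and so is largest at zero. ∎

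### A.1 Proof of Lemma 3.2

Write $c=c_e$ and $\beta=\beta_e$, and assume $c\ge1$. Let $C$ be the box given by the limits, and define $C'$ as above. For $x\in C'$, put

$$I(x)=\{t\in c/2+\mathbb Z:\ x-t\beta\in Z(G\setminus e)\}.$$

By (1), this is a possibly empty run of consecutive values. The vector $x$ is a state exactly when $I(x)$ meets $[-c/2,c/2]$. It is a blocked state exactly when $\min I(x)=c/2$.

Let $n(t)$ count the $x\in C'$ with $\min I(x)=t$. Since $I(-x)=-I(x)$, it also counts those with $\max I(x)=-t$.

Fix $t\ge0$ in $c/2+\mathbb Z$, and apply Lemma A.1 to the graph in which $e$ has capacity $2t$. There $M(s)$ counts the $x$ for which $I(x)$ meets $[s-t,s+t]$. Hence

$$n(t+1)-n(t)=M(1)-M(0)\le0.$$

Now consider the classes $\{\min I(x)=t\}$ for $0\le t\le c/2$, and $\{\max I(x)=t\}$ for $-c/2\le t<0$. These are $c+1$ disjoint sets of states, and each has at least $n(c/2)$ elements. Therefore $N(H)\ge(c+1)\,n(c/2)$. ∎

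### A.2 Proof of Theorem 4.1

Orient $P$ from $u$ to $v$. Suppose $x$ is a state with $x+\beta_{uv}\notin Z(G)$. By (1), some set $T$ containing $v$ but not $u$ is tight at $x$. An edge of $P$ that enters $T$ is then blocked. So a payment can fail only if an edge of $P$ is blocked, or $x_u=-\ell_u/2$, or $x_v=\ell_v/2$.

If $0<\ell_u<\infty$, use the gadget of [13]: make $u$ a router, and attach a new free vertex to it by an edge of capacity $\ell_u$. The states of the two networks correspond, and $x_u=-\ell_u/2$ means that the new edge is blocked in one direction. This event thus has probability at most $1/(\ell_u+1)$. The same bound is trivial for $\ell_u\in\{0,\infty\}$. The same argument applies to $v$, and a union bound gives the first claim.

For the second claim, fix a hub $\rho$ on $P$ and an edge $e=a\rho$ of $P$. Let $q_H(z)$ count the balance vectors with $x_\rho=z$ that obey the limits at all other vertices. Since $a$ is free, Lemma A.1 shows that $q_H$ is log-concave without internal zeros on $d_\rho/2+\mathbb Z$. It is also even. So it takes its maximum $q_H^*$ at each admissible $z$ with $|z|\le1/2$.

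Let $H'$ be $H$ with $c_e$ lowered by one, keeping $\rho$ as a hub. If $e$, oriented towards $\rho$, is not blocked at $x$, then $x+\beta_{a\rho}/2$ is a balance vector of $H'$ that obeys all limits away from $\rho$. Lemma 3.2 gives

$$\frac{c_e}{c_e+1}\sum_{|z|\le1/2}q_H(z)\le\sum_{|z|\le1/2}q_{H'}(z+1/2),$$

where $z$ ranges over $d_\rho/2+\mathbb Z$. Hence $q_{H'}^*\ge\frac{c_e}{c_e+1}q_H^*$.

Lowering both edges of $P$ at $\rho$ restores the parity of $d_\rho$. It therefore multiplies $N$ by at least the product of the two factors. Do this at each hub of $P$ in turn, and call the result $H''$. Then

$$N(H'')\ge N(H)\prod_{e\in P}\frac{c_e}{c_e+1}.$$

For each state $y$ of $H''$, both $y-\beta_{uv}/2$ and $y+\beta_{uv}/2$ are states of $H$, as we see by adding $-1/2$ or $1/2$ along $P$. So the payment succeeds at $N(H'')$ or more states of $H$. ∎

## B Proof of Theorem 4.2

### B.1 Results Used

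A polynomial is *stable* if it is identically zero, or has no zero with all variables in the open upper half-plane. Stability is preserved by differentiation, by setting variables equal, and by giving variables real values [14].

For a symmetric matrix $M$ indexed by $V$ and a spanning forest $F$, let $M[F]$ be the matrix indexed by the trees of $F$ with entries $M[F]_{TT'}=\sum_{i\in T,\,j\in T'}M_{ij}$. We use two results of Purbhoo.

**(P1)** [12, Theorem 4.2 and Lemma 5.1]. If $M=\sum_i z_iB_i$ with each $B_i$ positive semidefinite of rank one, then $\sum_Fc^F\det(I+M[F])$ is a stable multiaffine polynomial in $z$.

**(P2)** [12, Theorem 1.2]. Two edges with a common end are negatively correlated in a weighted random forest. Equivalently, by Theorem 3.1, $L_{G/uy}(u,v)\ge L_G(u,v)$ for all vertices $u,v,y$ of an unconstrained network.

Repeated use of (P2) proves the second statement of the theorem. From now on, assume $u,v\notin W$.

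### B.2 Three Terminals

Let $K$ be a graph with distinct vertices $u,v,o$. For a partition $\pi$ of these three vertices, let $n(\pi)$ be the total weight of the forests that induce $\pi$. Put $n_0=n(u|v|o)>0$, and define

$$p=\frac{n(uo|v)}{n_0},\qquad q=\frac{n(vo|u)}{n_0},\qquad m=\frac{n(uv|o)}{n_0},\qquad w=\frac{n(uvo)}{n_0},$$

$$\Lambda_K=\begin{pmatrix}p+m&-m\\-m&q+m\end{pmatrix},\qquad\delta_K=m+\det\Lambda_K-w.$$

Fix a real symmetric $2\times2$ matrix $M_0$, and a positive definite $2\times2$ matrix $B$ with $\det B=1$. Define the monic quadratic

$$f_K(t)=\det(M_0+\Lambda_K+tB)-\delta_K.$$

**Lemma B.1.** *Let $K'$ be obtained from $K$ by merging a vertex $y\notin\{u,v,o\}$ into $o$. Then $f_K$ and $f_{K'}$ have real roots, and each root of $f_{K'}$ is at most the corresponding root of $f_K$. Moreover, $\Lambda_{K'}-\Lambda_K$ is positive semidefinite.*

*Proof.* Let $M$ be a symmetric matrix supported on $\{u,v\}$. Consider the sum in (P1) for the matrix $M+z_o\mathbf 1_o\mathbf 1_o^{\mathsf T}+z\,\mathbf 1_y\mathbf 1_y^{\mathsf T}$. Differentiating in $z_o$ deletes the row and column of the tree containing $o$. At $z=0$, the result is

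$$\begin{aligned}P_K(M)&=n_0\bigl[\det(I+M)+p(1+M_{vv})+q(1+M_{uu})\\&\qquad\quad+m(1+M_{uu}+M_{vv}+2M_{uv})+w\bigr]\\&=n_0\bigl[\det(I+M+\Lambda_K)-\delta_K\bigr].\end{aligned}$$

The coefficient of $z$ comes from the forests that separate $y$ from $o$, with both trees deleted from the matrix. These are the forests of $K'$. So the derivative is $P_K(M)+zP_{K'}(M)$.

Now substitute $M=M_0-I+tB$. The matrix $M_0-I$ is a real combination of rank-one positive semidefinite matrices, and $B$ is a sum of two such matrices. By (P1), after rescaling $z$, the polynomial $f_K(t)+zf_{K'}(t)$ is stable.

It follows that both quadratics are real-rooted, and that $f_{K'}/f_K$ has nonpositive imaginary part on the upper half-plane. Hence

$$\frac{f_{K'}(t)}{f_K(t)}=1+\sum_i\frac{\mu_i}{t-t_i},\qquad\mu_i\ge0,$$

where the $t_i$ are the distinct roots of $f_K$. This gives the stated order of the roots.

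Comparing the sums of the roots gives $\operatorname{tr}\bigl(B^{-1}(\Lambda_{K'}-\Lambda_K)\bigr)\ge0$. Since $B$ is arbitrary, the last claim follows. ∎

The next lemma is the forest analogue of an inequality that Gladkov proved for percolation [5].

**Lemma B.2.** *Every $K$ satisfies $w\ge\det\Lambda_K$. Equivalently, $\delta_K\le m$.*

*Proof.* We use induction on the number of edges. If $o$ has no neighbors besides $u$ and $v$, then $p$ and $q$ are its total capacities to them. In that case $w=pq+m(p+q)=\det\Lambda_K$.

Otherwise, take an edge $e=oy$ with $y\notin\{u,v,o\}$. Each $n(\pi)$ equals its value in $K\setminus e$ plus $c_e$ times its value in $K/e$. So the pair $(\Lambda,w)$ for $K$ is a convex combination of the pairs for these two graphs.

By Lemma B.1, the difference of their matrices has nonnegative determinant. Thus $\det\Lambda$ is convex along the segment between them, and $w-\det\Lambda$ is concave. It is nonnegative at both ends by induction, and hence along the whole segment. ∎

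### B.3 Merging the Set

Write $\kappa=\kappa_G$. Let $K_0$ be $G$ with an isolated vertex $o$ added. Then

$$\Lambda_{K_0}=\kappa\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\delta_{K_0}=\kappa.$$

Merge the vertices of $W$ into $o$ one at a time, ending at $K=G/W$. Let $p,q,m,w$ refer to $K$, and put $s=p+q$. By Lemma B.1, the matrix $\Delta=\Lambda_K-\Lambda_{K_0}$ is positive semidefinite. Its determinant and its quadratic form at $(1,-1)$ give

$$\Gamma:=\det\Delta=\det\Lambda_K-\kappa s\ge0,\qquad s\ge4(\kappa-m).\tag{2}$$

Take $M_0=-\Lambda_{K_0}$ and put $\tau=\operatorname{tr}(B^{-1}\Delta)$. Then

$$f_{K_0}(t)=t^2-\kappa,\qquad f_K(t)=t^2+\tau t+\Gamma-\delta_K.$$

The smaller root never increases during the merges, so

$$\tau/2+\sqrt{\tau^2/4-\Gamma+\delta_K}\ge\sqrt\kappa.$$

The infimum of $\tau$ over the allowed $B$ is $2\sqrt\Gamma$. In the limit we get $\delta_K\ge0$ and $\sqrt\Gamma+\sqrt{\delta_K}\ge\sqrt\kappa$. With Lemma B.2, this yields

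$$\Gamma+m\ge\Gamma+\delta_K\ge\kappa/2.\tag{3}$$

Put $D=\kappa-m-\Gamma$. Since $\kappa_{G/W}=(m+w)/(1+s)$ and $w\ge\det\Lambda_K=\Gamma+\kappa s$, we have

$$\kappa-\kappa_{G/W}\le\frac D{1+s}.$$

If $D\le0$, we are done. Otherwise (2) gives $s\ge4D$, and (3) gives $D\le\kappa/2$. Therefore

$$\kappa-\kappa_{G/W}\le\frac D{1+4D}\le\frac\kappa{2+4\kappa}.\qquad∎$$

## C Proofs of Theorems 4.3 and 4.5

**Lemma C.1.** *Let $H$ be obtained from an unconstrained network $G$ by replacing $S_1,\dots,S_k$ with $r_j$-stars. There is a random graph $G^*$, obtained from $G$ by merging at most $k$ disjoint sets, each containing some $S_j$, such that*

$$L_H(u,v)\ge\mathbb E\,L_{G^*}(u,v)\cdot\prod_j\lambda(r_j).$$

*Proof.* Apply Theorem 3.1 with $E_0$ the set of surviving edges of $G$, so that $A$ consists of the stars and isolated vertices. If $u$ and $v$ are connected in $A/F$, a simple path between them alternates between free vertices and hubs, and visits each hub at most once. Theorem 4.1 therefore gives

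$$L_H(u,v)\ge\Pr[u\text{ and }v\text{ are connected in }A/F]\cdot\prod_j\lambda(r_j).\tag{4}$$

Let $\bar G$ be $(V,E_0)$ with each $S_j$ merged. Let $J\subseteq F$ consist of the edges that lie on a cycle of $F$ when $F$ is viewed in $\bar G$. Here loops count as cycles. We condition on $J$.

The forests that produce this $J$ are exactly the sets $J\cup F'$ with $F'$ a forest of $\bar G/J$. In one direction, the edges of $F\setminus J$ are bridges of $F$ in $\bar G$, so they form a forest in $\bar G/J$. Conversely, if $F'$ is a forest of $\bar G/J$, then its edges are bridges of $J\cup F'$ in $\bar G$. A cycle of $G$ becomes an edge-disjoint union of cycles in $\bar G$. So any cycle of $G$ inside $J\cup F'$ would lie in $J$, which is a forest of $G$.

The components of $A/J$ are the vertices of $\bar G/J$. Contracting the edges of $F'$ one at a time therefore always merges two free vertices in different components. Their liquidity is zero, so by Theorem 3.1 the merge leaves $N$ unchanged. Thus $N(A/F)=N(A/J)$.

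Given $J$, it follows that $F'$ is a forest of $\bar G/J$ drawn with probability proportional to $c^{F'}$. The vertices $u$ and $v$ are connected in $A/F$ exactly when $F'$ connects them. So the probability in (4) equals $\mathbb E\,L_{\bar G/J}(u,v)$.

Finally, every cycle of $J$ in $\bar G$ passes through a merged set, because $J$ is a forest of $G$. Up to loops, $G^*=\bar G/J$ therefore has the required form. ∎

### C.1 Proof of Theorem 4.3

For one star, $G^*=G/W$ with $W\supseteq S$. Part 2 follows from Lemma C.1 and the second statement of Theorem 4.2. For part 1, substitute $\kappa_G=L/(1-L)$ into the first statement:

$$\kappa_{G^*}\ge\frac L{1-L}\cdot\frac{1+3L}{2+2L}.$$

Converting the odds back to a probability gives

$$L_{G^*}(u,v)\ge\frac{L(1+3L)}{2+L+L^2}=\left(1-\frac{(1-L)^2}{2+L+L^2}\right)L.$$

For part 3, each of the at most $k$ merges lowers the odds by at most $1/4$. Hence $1+\kappa_{G^*}\ge1/\phi-k/4$, and so $1-L_{G^*}(u,v)\le\phi/(1-k\phi/4)$. Lemma C.1 finishes both parts. ∎

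### C.2 Proof of Theorem 4.5

Add edges $ab$ and $uv$ to $G$, where $\{a,b\}\ne\{u,v\}$, and view capacities as parallel edges. The two new edges are negatively correlated exactly when

$$N(G)\,N(G/ab/uv)\le N(G/ab)\,N(G/uv).$$

Parallel edges are always negatively correlated. By Theorem 3.1, statement 2 is therefore equivalent to

$$L_{G/ab}(u,v)\ge L_G(u,v)\quad\text{for all unconstrained }G\text{ and all }a,b,u,v.\tag{5}$$

This is the monotonicity conjecture of [6]. If (5) holds, then $L_{G^*}(u,v)\ge L_G(u,v)$ in Lemma C.1, which gives statement 3. Statement 3 implies statement 1 because $\lambda(\lfloor h\rfloor)\ge1-2/h$.

It remains to derive (5) from statement 1. We may assume $\{a,b\}\ne\{u,v\}$.

Attach a balanced network $Y$ to $G$ at two free vertices $a,b$, and let $\omega$ be the odds of a successful payment from $a$ to $b$ in $Y$. Theorem 3.1 gives

$$N(G\cup Y)=N(Y/ab)\bigl(N(G)+\omega N(G/ab)\bigr),$$

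and likewise with $G/uv$ in place of $G$. Hence

$$L_{G\cup Y}(u,v)=\frac{N(G)\,L_G(u,v)+\omega N(G/ab)\,L_{G/ab}(u,v)}{N(G)+\omega N(G/ab)}.\tag{6}$$

Taking $Y$ to be an edge shows that it suffices to prove (5) when $a$ and $b$ are not adjacent.

Fix integers $h>2$ and $n\ge1$. Attach a new path from $a$ to $b$, with its vertex set $S$ numbered $1,\dots,2n+1$. Give the edge from $i$ to $i+1$ capacity $h\min(i,2n+1-i)$.

We claim that $S$ has expansion $h$. Consider an interval of $j\le n$ vertices. If it misses the middle vertex, its boundary edge towards the middle has capacity at least $hj$. Otherwise its two boundary edges have total capacity $h(2n+1-j)\ge hj$. Summing over maximal intervals gives expansion at least $h$, and an endpoint attains it.

The liquidity between the ends of the path alone is $\prod_e c_e/(c_e+1)$. This tends to zero as $n\to\infty$, since the harmonic series diverges. By (6), the liquidity of $u$ and $v$ before replacement tends to $L_G(u,v)$.

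After $S$ is replaced with a star, (6) applies with $\omega\ge\lambda(h)/(1-\lambda(h))$, by Theorem 4.1. So as $h\to\infty$, the new liquidity tends to $L_{G/ab}(u,v)$, uniformly in $n$. Apply statement 1, let $n\to\infty$, and then let $h\to\infty$. This gives (5). ∎

## D Proof of Theorem 4.6

We find a small loss in the limit of large capacities, amplify it, and return to integer capacities.

In this appendix, networks are connected, have positive rational capacities, and have two free terminals $u,v$. Every vertex is free or a router. Let $Q(H)$ be the polytope of vectors $\sum_ef_e\beta_e$, with real $|f_e|\le c_e/2$, that vanish at the routers. Suppose there are $n+1$ free vertices. Let $\operatorname{vol}(H)$ be the volume of $Q(H)$ in the coordinates of any $n$ of them, and define

$$\gamma(H)=\operatorname{vol}(H)/\operatorname{vol}(H/uv).$$

Let $tH$ have all capacities multiplied by $t$, where $t$ is an integer that makes them even integers. By (1), its states are the integer points of $tQ(H)$. Therefore, as $t\to\infty$,

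$$N(tH)\sim t^n\operatorname{vol}(H),\qquad1-L_{tH}(u,v)\sim\frac1{t\gamma(H)}.\tag{7}$$

Let $\gamma_0(H)$ be the value of $\gamma$ when all routers are made free. The volumes are then weighted counts of spanning trees, by Theorem 3.1. So by Kirchhoff's formula, $\gamma_0(H)$ is the effective conductance between the terminals, with the capacities as edge conductances (compare [7]).

### D.1 One Router

Let $H_1$ have free vertices $u,v,p,q,s$, a router $\rho$, and the following capacities.

| Edge | $up$ | $uq$ | $ps$ | $qs$ | $sv$ | $\rho p$ | $\rho q$ | $\rho s$ | $\rho v$ |
|---|---|---|---|---|---|---|---|---|---|
| Capacity | 5 | 1 | 55 | 2 | 15 | 6 | 6 | 1 | 1 |

**Lemma D.1.** $\gamma(H_1)<\gamma_0(H_1)$.

*Proof.* Give $u,q,p,\rho,s,v$ the potentials $16,6,5,5,4,0$. These are harmonic away from $u$ and $v$, and they drive a current of $65$. So $\gamma_0(H_1)=65/16$.

Since $p$ and $\rho$ have equal potential, merging them leaves the conductance unchanged. Let $T$ be the weighted number of spanning trees after this merge. If $u$ and $v$ are merged as well, the number is $16T/65$.

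Apply Theorem 3.1 to $tH_1$, with $A$ the star at $\rho$, and take leading terms. This gives $\operatorname{vol}(H_1)=\sum_Fc^F\,U_F$, summed over the forests on the first five edges in which every tree contains a neighbor of $\rho$. To describe $U_F$, let $b_0$ be the total capacity from $\rho$ to the tree containing $p$, and let $b_1,\dots,b_j$ be the totals for the other trees. Then $U_F$ is the volume of

$$\Bigl\{y\in\prod_{i=1}^j[-b_i/2,b_i/2]:\ \Bigl|\sum_i y_i\Bigr|\le b_0/2\Bigr\}.$$

Without the condition on the sum, $U_F$ would be $b_1\cdots b_j$ and the total would be $T$.

The capacities at $\rho$ add up to $14$. If the tree of $p$ contains another neighbor of $\rho$, then $b_0\ge7$ and the condition removes nothing. Otherwise $b_0=6$ and $\sum_{i\ge1}b_i=8$. As each $b_i\ge1$, the condition then removes two corner simplices of side one, with total volume $2/j!$.

The forests in the second case omit $ps$, use exactly one of $up$ and $uq$, and use any subset of $\{qs,sv\}$. Hence

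$$\operatorname{vol}(H_1)=T-6\left(30\cdot2+17\cdot1+\tfrac13\right)=T-464.$$

The same calculation applies to $H_1/uv$. There the forests in the second case omit $up$ and $ps$, and are otherwise arbitrary forests of a triangle with capacities $1,2,15$. Hence

$$\operatorname{vol}(H_1/uv)=\tfrac{16}{65}T-\left(47\cdot2+18\cdot1+\tfrac13\right)=\tfrac{16}{65}T-\tfrac{337}3.$$

Since $\frac{65}{16}\cdot\frac{337}3<457<464$, we get $\gamma(H_1)<65/16$. ∎

### D.2 Amplification

Given a network $H$, form $H^{(k)}$ by replacing each edge $e$ of $H_1$ with $k$ parallel copies of $H$, each scaled by $c_e/k$. The terminals of each copy are glued to the ends of $e$, and $\rho$ remains a router. Electrically, each bundle is an edge of conductance $c_e\gamma_0(H)$. So $\gamma_0(H^{(k)})=\gamma_0(H_1)\gamma_0(H)$.

**Lemma D.2.** *As $k\to\infty$, $\gamma(H^{(k)})\to\gamma(H_1)\gamma(H)$.*

*Proof.* Let $\xi$ list the balances of the nonterminal free vertices of $H$, and let $\sigma(\xi)$ be their sum. The vector $\xi$ ranges over $Q(H/uv)$. Given $\xi$, the terminal balances are $-\sigma(\xi)\mathbf 1_u+y\beta_{uv}$, where $y$ ranges over an interval $[y^-(\xi),y^+(\xi)]$. For uniform $\xi$, central symmetry and Fubini's theorem give

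$$\mathbb E\,\sigma=0,\qquad\mathbb E\,y^+=-\mathbb E\,y^-=\gamma(H)/2.$$

Choose $\xi$ independently and uniformly in every copy. Given these choices, the balances on the vertices of $H_1$ range over a set

$$z+\sum_e[\alpha_e^-,\alpha_e^+]\,\beta_e,\tag{8}$$

cut by the condition $x_\rho=0$. Here $\alpha_e^\pm$ is $c_e$ times the average of $y^\pm$ over the copies on $e$. The vector $z$ is a fixed linear combination of the averages of $\sigma$.

By Fubini's theorem, $\operatorname{vol}(H^{(k)})$ is a constant $C_k$ times the expected volume of this section, measured without the coordinate of $u$. The same holds after merging $u$ and $v$, with the same $C_k$.

By the law of large numbers, $z\to0$ and $\alpha_e^\pm\to\pm c_e\gamma(H)/2$. With the coordinate of $u$ omitted, the limit of (8) has the origin in its interior, because $H_1$ is connected. The volume of the section is therefore continuous at the limit. All the variables are bounded, so the expectations converge:

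$$\frac{\operatorname{vol}(H^{(k)})}{C_k}\to\gamma(H)^4\operatorname{vol}(H_1),\qquad\frac{\operatorname{vol}(H^{(k)}/uv)}{C_k}\to\gamma(H)^3\operatorname{vol}(H_1/uv).$$

Dividing proves the lemma. ∎

### D.3 Integer Capacities

By Lemma D.1 and repeated use of Lemma D.2, there are networks $H$ for which $\theta=\gamma(H)/\gamma_0(H)$ is arbitrarily small. Fix one, and join $\lfloor t\sqrt{\gamma(H)\gamma_0(H)}\rfloor$ copies of $tH$ in series at their free terminals.

A state of the chain is a choice of one state in each copy. A payment between the two ends succeeds exactly when it succeeds in every copy. By (7), as $t\to\infty$, the liquidity between the ends tends to $e^{-1/\sqrt\theta}$. With all routers made free, it tends to $e^{-\sqrt\theta}$. Choosing $\theta$ small and then $t$ large proves the theorem. ∎
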